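# AN EXPONENTIAL ORACLE LOWER BOUND FOR DETERMINISTIC CUTTING PLANE METHODS ON RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In Euclidean and hyperbolic space of dimension $n$, the ellipsoid method finds a convex set from a separation oracle, and minimizes a star-convex Lipschitz function, with $O(n^2\log(1/\varepsilon))$ oracle calls. We prove that no deterministic algorithm does this with polynomially many calls on all Hadamard manifolds with curvature in $[-1-\kappa,-1+\kappa]$, however small $\kappa>0$ is. The manifold is accessed through exact oracles for the exponential map, its inverse, parallel translation and curvature, and these calls are counted. At accuracy $(\kappa/n)^n$, exponentially many calls in $n$ are necessary. For every $\eta>0$, at least $\varepsilon^{-2+\eta}$ calls are necessary already in dimension polylogarithmic in $1/\varepsilon$, so the subgradient method is nearly optimal there. The bounds do not cover convex functions given with their true subgradients.

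*Key words and phrases.* Riemannian manifolds, Lipschitz function, Ellipsoid method, Oracle complexity.

*AMS Subject Classifications:* 49J52, 65K05, 53C20, 68Q25.

## 1. INTRODUCTION

Nonsmooth problems on Riemannian manifolds arise in robust statistics, in matrix optimization and in the denoising of manifold valued data. The basic tool for them is the subgradient method. Grohs and Hosseini [10] proposed a trust region algorithm which gathers subgradients in one tangent space and updates a matrix model there. In their experiments it needed far fewer evaluations than subgradient descent. We ask whether any algorithm can guarantee such a gain on a general manifold.

In $\mathbb R^n$ the gain is classical. Suppose that a point $x^*$ of the unit ball is sought, and that every unsuccessful evaluation at $x$ produces a unit vector $\nu$ with
$$\langle \nu,x^*-x\rangle\le-\varepsilon .$$
This is the case for a separation oracle of a convex set containing the ball $B(x^*,\varepsilon)$. It is also the case for the normalized subgradients of a $1$-Lipschitz function which is convex, or only star-convex about $x^*$. The subgradient method then needs $O(\varepsilon^{-2})$ steps, whereas the ellipsoid method, which remembers past cuts in a matrix, needs $O(n^2\log(1/\varepsilon))$; see [11, 15]. For star-convex functions see also [14].

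On a manifold the cut becomes
$$\langle \nu,\exp_x^{-1}(x^*)\rangle\le-\varepsilon. \tag{1.1}$$
The subgradient method carries over. We call an algorithm whose guarantee rests on (1.1) alone a cutting plane method. The subject of this paper is whether a fast one exists.

**Previous Work.** Zhang and Sra [19] proved the rate $O(\varepsilon^{-2})$ for the Riemannian subgradient method under a lower curvature bound. An analogue of the ellipsoid method was asked for in [1, 16]. Criscitiello, Martínez-Rubio and Boumal [8] posed the problem formally, for deterministic algorithms, geodesically convex functions and manifolds of bounded sectional curvature. They gave an ellipsoid method for constant curvature and discussed how ellipsoids might be carried between tangent spaces in general. A polynomial method for convex functions on locally symmetric manifolds appears in [20].

Rusciano [16] showed that on Hadamard manifolds there is always a centerpoint, at which every cut removes a fraction $1/(n+1)$ of the remaining volume. Hence polynomially many cuts suffice if centerpoints are free, and the difficulty is to compute them.

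The lower bounds of [6, 7, 18] concern hyperbolic space, where the method of [8] applies. Exponential deterministic lower bounds are known for stationary points of general Lipschitz functions on $\mathbb R^n$ [9, 13], but those functions give no cuts. To our knowledge, no earlier result excludes a polynomial cutting plane method on a ball of fixed radius in a manifold of bounded curvature.

**Contributions.** Our main result, Theorem 3.2, excludes such a method among deterministic algorithms which access the manifold through oracles. Fix $\kappa\in(0,1/2]$, and consider the unit ball of a Hadamard manifold with curvature in $[-1-\kappa,-1+\kappa]$. For convex feasibility and for star-convex minimization, every such algorithm needs in the worst case

- $2^{\Omega(n)}$ calls when $\varepsilon=(\kappa/n)^n$;
- $\varepsilon^{-2+\eta}$ calls when $n\ge(\log(1/\varepsilon))^{4/\eta}$;
- $\Omega(\varepsilon^{-2})$ calls when $n\ge\varepsilon^{-\eta}$.

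Here $\eta\in(0,1)$ is fixed and $\varepsilon$ is small. The last bound matches the subgradient method. The bounds apply to all deterministic bundle, variable metric and trust region schemes built from these oracles, including deterministic implementations of [10].

We also show that approximate centerpoints need exponentially many geometric calls, and that a superpolynomial bound persists when any fixed number of derivatives of the curvature is bounded.

The question of [8] itself is not settled here. An algorithm which receives true subgradients of a convex function can use convexity between arbitrary pairs of points. Our theorem shows that a positive answer in this oracle model must use more than (1.1).

The proof has two parts. A resisting oracle answers in a way that may be impossible in hyperbolic space. Afterwards we change the metric, away from every geodesic the algorithm has examined, so that all answers become correct. Resisting oracles go back to [15], and the arrangement of ours in levels is similar in spirit to Blanchard's memory lower bound for Euclidean feasibility [4]. Reporting a constant value with prescribed gradients is a device from [12, 17]. Our metric combines the classical support function parametrization of a hypersurface with the warped products of [3].

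## 2. PRELIMINARIES

The letters $c,C$ denote positive absolute constants which may change from line to line. The Euclidean norm is $|\cdot|$.

Let $\mathbb B^n$ be the open unit ball of $\mathbb R^n$, with origin $o$. Let $g_0$ be the Beltrami–Klein metric of curvature $-1$ on $\mathbb B^n$. Its geodesics are the straight chords. On $\{|x|\le 0.8\}$ it lies between the Euclidean metric and $C$ times that metric. This set contains the closed $g_0$-ball $D_0$ of radius $1$ about $o$.

For $0<\kappa\le1/2$, let $\mathcal G(n,\kappa)$ be the set of smooth complete metrics on $\mathbb B^n$ with sectional curvature in $[-1-\kappa,-1+\kappa]$. For $g\in\mathcal G(n,\kappa)$, the manifold $M=(\mathbb B^n,g)$ is Hadamard, so any two points lie on a unique geodesic. We write $D=\mathrm{cl}B(o,1)$ and use two standard groups of comparison facts; see [5, 19].

**(H1)** The map $\exp_x^{-1}$ is $1$-Lipschitz, the function $\mathrm{dist}(x,\cdot)$ is convex, and the projection onto $D$ is $1$-Lipschitz.

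**(H2)** The map $\exp_x$ is $C$-Lipschitz on the ball of radius $4$ in $T_xM$, and the Hessian of $\mathrm{dist}(x,\cdot)^2$ is at most $C$ on $B(x,4)$.

**Definition 2.1** (Geometric call). *A geometric call specifies a point and a nonzero tangent vector, or two distinct points. It returns the complete parametrized geodesic which they determine, together with the germ of $g$ along that geodesic.*

Thus one call provides exact values of $\exp$, $\exp^{-1}$, their differentials, the distance, the parallel translation and all derivatives of the metric along the geodesic.

A function $f$ is *star-convex about* a minimizer $x^*$ if $f(\gamma(\tau))\le(1-\tau)f(x^*)+\tau f(\gamma(1))$ for all $\tau\in[0,1]$ and all geodesics with $\gamma(0)=x^*$.

**Definition 2.2.** *For $0<\varepsilon<1$ we consider two problems.*

**(F)** *There is an unknown ball $\mathrm{cl}B(x^*,\varepsilon)\subset D$. At $x\in M$ the oracle either reports that $x$ is in the ball, or returns a unit vector $\nu$ with $\langle\nu,\exp_x^{-1}(y)\rangle<0$ for all $y$ in the ball. Find a point of the ball.*

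**(S)** *There is an unknown $1$-Lipschitz function $f:M\to\mathbb R$, star-convex about a point $x^*\in D$. At $x\in M$ the oracle returns the germ of $f$. Find $x$ with $f(x)\le f(x^*)+\varepsilon$.*

The germ determines the value and the Clarke subdifferential. An algorithm knows $n,\kappa,\varepsilon$ and learns about $g$ through calls. It has unlimited memory and arithmetic, and its cost is the total number of calls of both kinds. If $g=g_0$, all cuts are Euclidean half-spaces in $\mathbb B^n$, and the ellipsoid method solves both problems with $O(n^2\log(1/\varepsilon))$ calls, as in [8, Section 2].

## 3. A RESISTING ORACLE ON RIEMANNIAN MANIFOLDS

The oracle has $L$ levels. Level $j$ owns a block $I_j$ of $k$ coordinates and works at a length scale $m_j$. The blocks $I_1,\dots,I_L$ partition $\{1,\dots,kL\}$. Below, $C_0$ is a sufficiently large absolute constant.

**Assumption 3.1.** *Let $k\ge2$, $L\ge1$ and $n\ge C_0kL$ be integers, and put $s=\kappa/C_0$. The scales and the accuracy satisfy*
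$$m_{L+1}=1,\qquad 0<m_j\le\frac{s\,m_{j+1}}{\sqrt{kL}}\quad(1\le j\le L),\qquad 0<\varepsilon\le\frac{m_1}{C_0}. \tag{3.1}$$

To a point $x\in D_0$, Algorithm 1 assigns an index $i$ and a sign $\sigma$. We write $\nu_x$ for the $g_0$-gradient of the coordinate function $\sigma x_i$ at $x$, normalized to unit length. The algorithm keeps a list of *records* $a=(x^a,j,i,\sigma)$, where $j$ is called the level of the record. We set $\mathrm{sign}(0)=1$.

---

**Algorithm 1** The resisting oracle

1. **Input:** a point $x\in D_0$. If $x$ was asked before, repeat the earlier answer.
2. **If** $|x_i|>10m_j$ for some $j$ and some $i\in I_j$, **return** $(i,\mathrm{sign}(x_i))$.
3. **If** some record $(x^a,j,i,\sigma)$ satisfies $|x-x^a|\le m_j$, **return** $(i,\sigma)$.
4. Find the least $j\le L$ such that fewer than $k$ records of level $j$ satisfy $|x-x^a|\le m_{j+1}/2$. **If** there is none, **fail**.
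5. Choose $i\in I_j$ used by none of those records, and put $\sigma=\mathrm{sign}(x_i)$. Store the record $(x,j,i,\sigma)$ and **return** $(i,\sigma)$.

---

**3.1. The lower bound.** We state the main result first.

**Theorem 3.2.** *Let Assumption 3.1 hold, and consider either of the problems (F) and (S). For every deterministic algorithm there are $g\in\mathcal G(n,\kappa)$ and an instance of the problem on which the algorithm does not return a solution with fewer than $k^L$ calls.*

The proof rests on three statements. The first says that the oracle survives for a long time.

**Lemma 3.3.** *Algorithm 1 does not fail on its first $k^L$ inputs. Two records with the same index $i\in I_j$ are more than $m_{j+1}/2$ apart.*

*Proof.* The second claim is immediate from line 5. Let $N_j$ be the number of records of level $j$. By line 3, the records of level $j+1$ are more than $m_{j+1}$ apart, so the closed balls of radius $m_{j+1}/2$ about them are disjoint. By line 4, each of these balls contains at least $k$ records of level $j$. Hence $N_j\ge kN_{j+1}$. At a failure we have $N_L\ge k$, and so $N_1\ge k^L$. Each earlier input created at most one record. $\square$

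The second statement finds two directions which the algorithm has hardly explored.

**Lemma 3.4.** *Fix an absolute constant $\delta\in(0,1)$, let $C_0$ be large enough, and put $N=k^L$. Given at most $2N^2$ subspaces of $\mathbb R^n$ of dimension at most two, there is a plane $E$, orthogonal to the first $kL$ coordinate axes, such that the orthogonal projection $P_E$ satisfies $|P_Ev|\le\delta|v|$ on each of the subspaces.*

*Proof.* Let $e,w$ be a uniformly random orthonormal pair in the span of the last $n-kL$ axes. For a unit vector $v$, each of the events $|\langle v,e\rangle|>\delta/2$ and $|\langle v,w\rangle|>\delta/2$ has probability at most $2\exp(-(n-kL)\delta^2/8)$; see [2]. Apply this to orthonormal bases of the subspaces. The total probability is at most $16N^2\exp(-(n-kL)\delta^2/8)$, which is less than $1$. If none of the events occurs, $E=\mathrm{span}(e,w)$ has the required property. $\square$

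The third statement, proved in Section 4, turns the answers into true cuts.

**Proposition 3.5.** *There are absolute constants $\delta,c>0$ such that the following holds for all sufficiently large $C_0$. Let $X\subset D_0$ be the finite set of points answered in a run of Algorithm 1. Let $E$ be a plane orthogonal to the first $kL$ axes with*
$$|P_Ex|\le\delta,\qquad |P_E(x-y)|\le\delta|x-y|\qquad(x,y\in X). \tag{3.2}$$
*Then there are $g\in\mathcal G(n,\kappa)$ and $x^*\in M$ such that*

(a) *$g=g_0$ on the convex open set $W=\{x\in\mathbb B^n:|P_Ex|<2\delta\}$;*

(b) *$\mathrm{dist}(o,x^*)\le0.8$, and $c\le \mathrm{dist}(x,x^*)\le2$ for $x\in X$;*

(c) *$\langle\nu_x,\exp_x^{-1}(x^*)\rangle\le-c\,m_1$ for $x\in X$;*

(d) *the unit vectors $\xi_x\in T_{x^*}M$ pointing to $x\in X$ satisfy $\|\xi_x-\xi_y\|\ge c\,\mathrm{dist}(x,y)$.*

*Proof of Theorem 3.2.* Let $c_1\in(0,1)$ be a small absolute constant, fixed below. Using the metric $g_0$, define
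$$F_\infty(y)=c_1(\mathrm{dist}(o,y)-0.9),\qquad F_x(y)=2\varepsilon+c_1\langle\nu_x,\exp_x^{-1}(y)\rangle .$$
Run the given algorithm for at most $N-1$ calls, where $N=k^L$, with the following answers.

- Geometric calls are answered for $g_0$.
- In (F), a call at $x\in D_0$ receives $\nu_x$. A call outside $D_0$ receives the gradient of $\mathrm{dist}(o,\cdot)$.
- In (S), a call at $x\in D_0$ receives the germ of $\max\{F_x,F_\infty\}$. A call outside $D_0$ receives the germ of $F_\infty$.

If the algorithm returns a point, treat that point as one more call. By Lemma 3.3 all answers are defined. Let $X$ be the set of points of $D_0$ at which the oracle of the problem was called.

Apply Lemma 3.4 to the linear spans of the returned chords, and to the spans of all pairs of called points. Then (3.2) holds, and all these chords and points lie in $W$. Take $g$ and $x^*$ from Proposition 3.5. By (a), the chords are geodesics of $g$. Since geodesics of $g$ are unique, every geometric answer is correct for $g$. For the same reason, distances and inverse exponential maps between points of $W$ agree for $g$ and $g_0$. From now on we use $g$, also in the definitions of $F_x$ and $F_\infty$.

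*Problem (F).* By (b), the ball $\mathrm{cl}B(x^*,\varepsilon)$ lies in $D$. For $x\in X$ and $y$ in this ball, (c) and (H1) give
$$\langle\nu_x,\exp_x^{-1}(y)\rangle\le-cm_1+\varepsilon<0 .$$
The answers outside $D_0$ are valid because $\mathrm{dist}(o,\cdot)$ is convex. At all other points outside the ball, let the oracle return the gradient of $\mathrm{dist}(x^*,\cdot)$. This instance reproduces the run, and no called point is a solution.

*Problem (S).* Use polar coordinates $(d,\xi)$ about $x^*$, so that $x\in X$ has coordinates $(d_x,\xi_x)$. By (b) and (d), the assignment $\xi_x\mapsto2\varepsilon/d_x$ is $C\varepsilon$-Lipschitz. Extend it to a $C\varepsilon$-Lipschitz function $G_0$ on the unit sphere, with values in $[\varepsilon,C\varepsilon]$.

At $x\in X$, by (c), the derivative of $F_x/d$ with respect to $d$ is at least $(c_1cm_1-2\varepsilon)/d_x^2$. This is positive for large $C_0$. Choose $0<\tau\le\varepsilon$ so small that the caps $\|\xi-\xi_x\|\le\tau$ are disjoint, and that on each cap $F_x/d$ increases with $d$ for $|d-d_x|\le\tau$. On the cap of $x$, let $G_x(d,\xi)$ equal $F_x/d$ for $|d-d_x|\le\tau$, and extend it continuously so that it is constant in $d$ on either side. Put
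$$r_x(\xi)=c_1\max\{\tau-\|\xi-\xi_x\|,0\},\qquad G=G_0+\sum_{x\in X}\mathrm{median}\{-r_x,\ G_x-G_0,\ r_x\},$$
where each summand is zero off its cap. Finally, let
$$f=\max\{d\,G,\ F_\infty\}.$$

The function $G$ is positive and nondecreasing in $d$. The function $F_\infty$ is convex and negative at $x^*$. Hence $f$ is star-convex about $x^*$, with minimum $0$.

Moreover $G\le C\varepsilon$, and $G$ does not depend on $d$ for $d\ge3$. By (H1), (H2) and (b), it is $C(c_1+\varepsilon)$-Lipschitz in $(d,\xi)$. Thus $dG$ is $C(c_1+\varepsilon)$-Lipschitz on $T_{x^*}M$, and by (H1) also on $M$. We fix $c_1$ small, and then $C_0$ large, so that $f$ is $1$-Lipschitz and $F_\infty>dG$ outside $D$.

At $x\in X$ we have $G_x-G_0=0$ and $r_x>0$, so $dG=F_x$ near $x$. Therefore $f$ has all the reported germs. At every called point $f\ge2\varepsilon$, so none of them is a solution. $\square$

## 4. A SUITABLE METRIC

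We now prove Proposition 3.5. The region outside $W$ will act as a lens. Seen from $x\in W$, the point $x^*$ appears at a slightly displaced position $\hat x$, and we can prescribe how the displacement depends on $x$.

**4.1. A lens of small curvature.** For a smooth function $\psi:\mathbb R^{n-1}\to\mathbb R$, put
$$\|\psi\|=\sup\big(|\psi|+|\nabla\psi|+\|\nabla^2\psi\|_{\mathrm{op}}\big).$$
Write $q\in\mathbb R^{n-1}\setminus\{0\}$ as $q=t\theta$ with $t=|q|$, and set $\varphi(q)=t\,\psi(\theta)$. Then
$$\nabla\varphi(q)=\nabla\psi(\theta)+\omega(\theta)\theta,\qquad \omega=\psi-\langle\theta,\nabla\psi\rangle . \tag{4.1}$$
The symmetric matrix $S(\theta)=t\nabla^2\varphi(q)$ annihilates $\theta$ and has norm at most $\|\psi\|$.

Fix a smooth function $\chi(t,h)$ on $[0,\infty)^2$ which equals $1$ on $[\frac12,2]\times[0,1]$ and vanishes outside $[\frac14,3]\times[0,2]$. On the upper half-space $\{(q,h):h>0\}$ define
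$$\hat g=\frac{|(I+\chi\nabla^2\varphi(q))\,dq|^2+dh^2}{h^2},\qquad \Pi(q,h)=(q+\chi\nabla\varphi(q),\,h). \tag{4.2}$$
Where $\chi=0$, this is the hyperbolic metric. Let $U=\{\frac12<t<2,\ h<1\}$.

The point of the next lemma is that the curvature is controlled by only two derivatives of $\psi$, although the metric already contains two.

**Lemma 4.1.** *Let $\|\psi\|\le\rho$, where $\rho$ is below a small absolute constant. Then $\hat g$ is complete, its sectional curvature lies in $[-1-C\rho,-1+C\rho]$, and $\Pi$ is a diffeomorphism. The metric $\Pi_*\hat g$ equals the hyperbolic metric on $\Pi(U)$. At $\Pi(q,h)$ with $(q,h)\in U$, the inverse exponential of $(0,1)$ for $\Pi_*\hat g$ equals the hyperbolic inverse exponential of $(\nabla\varphi(q),1)$.*

*Proof.* The metric $\hat g$ is smooth and uniformly equivalent to the hyperbolic metric, so it is complete. For each $h$, the map $q\mapsto\chi\nabla\varphi$ is $C\rho$-Lipschitz, so $\Pi$ is a diffeomorphism.

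Let $\Sigma=\{(t,h):t,h>0\}$, with the hyperbolic metric $g_\Sigma=(dt^2+dh^2)/h^2$. Put $\alpha=t/h$ and $\beta=\chi/h$. Off the axis $t=0$, the manifold is $\Sigma\times S^{n-2}$ and
$$\hat g=g_\Sigma+|\zeta|^2,\qquad \zeta=\alpha\,d\theta+\beta\,S\,d\theta .$$

Let $V$ be the bundle with fibres $\theta^\perp$, with the connection $\nabla^V$ of the round sphere. The forms $d\theta$ and $S\,d\theta=d(\nabla\varphi)$ take values in $V$ and are closed as $\mathbb R^{n-1}$-valued forms. Hence they are closed for $\nabla^V$.

Identify the tangent bundle isometrically with $T\Sigma\oplus V$ by means of $\zeta$. Define a one-form $A$ with values in $\mathrm{Hom}(T\Sigma,V)$, and a connection, by
$$AY=d\alpha(Y)\,d\theta+d\beta(Y)\,S\,d\theta,\qquad \nabla(Y,v)=(\nabla^\Sigma Y-A^*v,\ \nabla^Vv+AY).$$
This connection is metric. The $V$-part of its torsion vanishes, because the $A$-terms cancel the covariant exterior derivative $d\alpha\wedge d\theta+d\beta\wedge S\,d\theta$ of $\zeta$. The $T\Sigma$-part vanishes because $\alpha I+\beta S$ and $S(\alpha I+\beta S)$ are symmetric. So $\nabla$ is the Levi-Civita connection.

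The blocks of its curvature form are
$$\Omega^\Sigma-A^*\wedge A,\qquad \nabla d\alpha\wedge d\theta+\nabla d\beta\wedge S\,d\theta,\qquad \Omega^V-A\wedge A^* .$$
Here $A^*\wedge A=0$, again because polynomials in $S$ are symmetric. Fix $\theta$ and diagonalize $S$ on $\theta^\perp$, with orthonormal eigenvectors $v_i$ and eigenvalues $\lambda_i$. Consider the functions $a_i=\alpha+\lambda_i\beta$ on $\Sigma$. The curvature operator is then block diagonal, with blocks
$$-1\ \text{ on }\Lambda^2T\Sigma,\qquad -\frac{\nabla^2a_i}{a_i}\ \text{ on }T\Sigma\wedge v_i,\qquad \frac{1-\langle da_i,da_l\rangle}{a_ia_l}\ \text{ on }v_i\wedge v_l .$$

On $\Sigma$ we have $\nabla^2\alpha=\alpha g_\Sigma$ and $\|d\alpha\|^2=1+\alpha^2$, so all blocks equal $-1$ off the support of $\chi$. On that support, $\alpha\ge1/8$ and
$$|\beta|+\|d\beta\|+\|\nabla^2\beta\|\le C/h\le C\alpha .$$
Since $|\lambda_i|\le\rho$, every block is within $C\rho$ of $-1$. This proves the curvature bound.

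On $U$ we have $d(t\theta+\nabla\varphi)=\theta\,dt+(tI+S)\,d\theta$, and the two terms are orthogonal. So $\Pi$ pulls the hyperbolic metric back to $\hat g$ there.

Finally, the projection $(q,h)\mapsto(t,h)$ does not increase lengths, and it is an isometry on each half-plane $\theta=\mathrm{const}$. Hence the $\hat g$-geodesic from $(t\theta,h)$ to $(0,1)$ is the hyperbolic segment in that half-plane. Near its starting point, the restriction of $\Pi$ to the half-plane is the horizontal translation by $\nabla\varphi(\theta)$. This translation is a hyperbolic isometry, and it takes $(0,1)$ to $(\nabla\varphi(\theta),1)$. Since $\Pi$ fixes $(0,1)$, the last claim follows. $\square$

We move the lens to $\mathbb B^n$. Let $e,w$ be an orthonormal basis of $E$, write $x=x'+x_ee+x_ww$ with $x'\in E^\perp$, and identify $\mathbb R^{n-1}$ with $E^\perp\oplus\mathbb Re$. The first $kL$ coordinates thus keep their meaning in $\mathbb R^{n-1}$. The map
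$$J(x)=(p,h),\qquad p=\frac{(4x',\,5x_e-3)}{\ell(x)},\quad h=\frac{4\sqrt{1-|x|^2}}{\ell(x)},\quad \ell(x)=5-3x_e-4x_w,$$
is an isometry from $(\mathbb B^n,g_0)$ onto the hyperbolic half-space. Indeed, it is a translation of length $\log2$ along $e$, followed by the standard change of model. We set
$$g=J^*\Pi_*\hat g,\qquad x^*=J^{-1}(0,1)=\tfrac35e .$$

For $x\in W$ we have $p=(\frac45x',-\frac35)+O(\delta)$ and $h\le\frac45+O(\delta)$. So $J(W)\subset\Pi(U)$ if $\delta$ and $\rho$ are small. Write $\Pi^{-1}J(x)=(q,h)$, so that
$$q+\nabla\varphi(q)=p. \tag{4.3}$$
Define
$$\Theta_\psi(x)=q/|q|,\qquad \hat x=J^{-1}(\nabla\varphi(q),1).$$
Then $|\hat x-x^*|\le C\rho$. By Lemma 4.1, $g=g_0$ on $W$, and for $x\in W$
$$\exp_x^{-1}(x^*)\ \text{for } g\ \text{ equals }\ \exp_x^{-1}(\hat x)\ \text{for } g_0. \tag{4.4}$$

**Lemma 4.2.** *Let (3.2) hold, and let $\|\psi\|,\|\tilde\psi\|\le\rho$, where $\delta$ and $\rho$ are below small absolute constants. For $x,y\in X$, $\theta=\Theta_\psi(x)$ and $i\le kL$,*

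(i) $\frac15|x-y|\le|\Theta_\psi(x)-\Theta_\psi(y)|\le2|x-y|$;

(ii) $|\Theta_\psi(x)-\Theta_{\tilde\psi}(x)|\le C\sup(|\psi-\tilde\psi|+|\nabla\psi-\nabla\tilde\psi|)$;

(iii) *$|\theta_i|\le3(|x_i|+|\partial_i\psi(\theta)|)$, and $|\hat x_i-\mu\,\partial_i\psi(\theta)|\le\rho|\theta_i|$ for some $\mu\in[\frac34,1]$.*

*Proof.* (i) The map $\nabla\varphi$ is bounded by $C\rho$ and is $C\rho$-Lipschitz on $\{|q|\ge\frac12\}$. By (3.2) and (4.3), the map $x\mapsto q-(\frac45x',-\frac35)$ therefore has size and Lipschitz constant at most $C(\delta+\rho)$ on $X$. Write $q=(q',q_e)$ and $u=-q'/q_e$. The same bounds then hold for $u-\frac43x'$.

Since $|x'-y'|\ge(1-\delta)|x-y|$, we get $|u|\le2$ and $|x-y|\le|u(x)-u(y)|\le2|x-y|$. Finally, $\theta=(u,-1)/\sqrt{1+|u|^2}$, and on $\{|u|\le2\}$ this map multiplies distances by a factor between $1/5$ and $1$.

(ii) Subtract the two equations (4.3) and use the Lipschitz bound for $\nabla\varphi$.

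(iii) By (4.1) and (4.3),
$$(|q|+\omega)\theta_i+\partial_i\psi(\theta)=4x_i/\ell(x),$$
where $|q|+\omega\ge1/3$ and $\ell(x)\ge4$. This gives the first bound. By the formula for $J$, we have $\hat x_i=\mu(\partial_i\psi(\theta)+\omega\theta_i)$ with $\mu=\ell(\hat x)/4=\frac45+O(\rho)$. Since $|\omega|\le\rho$, the second bound follows. $\square$

**4.2. The choice of the potential.** Fix a smooth function $H$ on $\mathbb R$ with $H(\tau)=\tau$ on $[-1,1]$ and $|H'|\le1$, whose derivative vanishes outside $[-2,2]$. Fix a smooth radial cutoff $b:\mathbb R^{n-1}\to[0,1]$, with profile independent of $n$, which equals $1$ on the ball of radius $1/80$ and vanishes outside the ball of radius $1/40$. Let $P_j$ be the orthogonal projection which deletes the coordinates in $I_1\cup\dots\cup I_j$, and put $w_j=m_{j+1}/\sqrt{kL}$. By (3.1), $m_j\le s\,w_j$.

To a record $a=(x^a,j,i,\sigma)$ we attach a centre $\theta^a$ and the function
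$$\psi_a(\theta)=-4\sigma\,m_jw_j\,H\!\Big(\frac{\theta_i}{w_j}\Big)\,b\Big(\frac{P_j(\theta-\theta^a)}{m_{j+1}}\Big).$$
Let $\psi^j$ be the sum of the $\psi_a$ over all records of level greater than $j$. In particular $\psi^L=0$, and $\psi^j$ does not depend on the coordinates in $I_1\cup\dots\cup I_j$. The centres are chosen for $j=L,L-1,\dots,1$ in turn, by
$$\theta^a=\Theta_{\psi^j}(x^a)\quad\text{for the records of level } j.$$
The potential is $\psi=\psi^0$.

**Lemma 4.3.** *If $C_0$ is large, this construction is well defined, and functions $\psi_a$ with the same index have disjoint supports. Moreover, for $0\le j\le L$,*
$$\|\psi^j\|\le Cs,\qquad \sup\big(|\psi-\psi^j|+|\nabla\psi-\nabla\psi^j|\big)\le Cs\,m_{j+1}. \tag{4.5}$$

*Proof.* Suppose that the centres of the levels above $j$ are defined, and that disjointness holds at those levels. At any point, at most $k$ terms of a level $l>j$ are present. The value and the gradient of their sum are bounded by
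$$4\sqrt k\,m_l+Ck\,m_lw_l/m_{l+1}\le C\sqrt k\,m_l\le Cs\,m_{l+1}. \tag{4.6}$$

The Hessian of $\psi^j$ has three parts.

- Differentiating $H$ twice gives a diagonal matrix, with entries at most $Cm_l/w_l\le Cs$ in absolute value.
- Differentiating each factor once gives $T+T^{\mathsf T}$, where $T$ has at most $kL$ nonzero rows. Each row has norm at most $Cm_l/m_{l+1}\le Cs/\sqrt{kL}$.
- Differentiating $b$ twice gives at most $kL$ matrices, each of norm at most $Cm_lw_l/m_{l+1}^2\le Cs/(kL)$.

Each part has norm at most $Cs$. The scales grow geometrically, so with (4.6) we obtain $\|\psi^j\|\le Cs$. Thus Lemma 4.2 applies to $\psi^j$, and the centres of level $j$ are defined.

Let $a$ be a record of level $j$, and let $i\in I_l$ with $l\le j$. Line 2 of Algorithm 1 did not apply to $x^a$, and $\partial_i\psi^j=0$. So Lemma 4.2(iii) gives $|\theta^a_i|\le30m_l$, and hence $|\theta^a-P_j\theta^a|\le60s\,m_{j+1}$. If $a'$ is another record with the same index as $a$, Lemmas 3.3 and 4.2(i) give
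$$|P_j(\theta^a-\theta^{a'})|\ge\big(\tfrac1{10}-120s\big)m_{j+1}>\tfrac1{20}m_{j+1}.$$
So $\psi_a$ and $\psi_{a'}$ have disjoint supports, which completes the induction. The second bound in (4.5) follows by summing (4.6) over $l\le j$. $\square$

*Proof of Proposition 3.5.* Take the metric $g$ associated with $\psi$. Since $\|\psi\|\le C\kappa/C_0$, Lemma 4.1 gives $g\in\mathcal G(n,\kappa)$ and (a). Part (b) follows from (4.4), because $\hat x=\frac35e+O(s)$ and the $g_0$-distance from $o$ to $\frac35e$ is $\log2<0.8$.

For (d), work in the half-space. There $\xi_x=(\sin\vartheta\cdot\Theta_\psi(x),\cos\vartheta)$, where $\vartheta\in(0,\pi)$ depends continuously on $(t,h)$ alone. For $x\in X$, the pair $(t,h)$ lies in a fixed compact subset of $\Sigma$, so $\sin\vartheta\ge c$. Hence $|\Theta_\psi(x)-\Theta_\psi(y)|\le C\|\xi_x-\xi_y\|$, and Lemma 4.2(i) gives (d).

For (c), let $x\in X$ have the answer $(i,\sigma)$ with $i\in I_j$, and put $\theta=\Theta_\psi(x)$. We claim that
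$$\sigma(x_i-\hat x_i)\ge m_j. \tag{4.7}$$
The levels above $j$ do not contribute to $\partial_i\psi$. By (4.5), the levels below $j$ contribute at most $Cs\,m_j$. At level $j$ only terms with index $i$ contribute, and at most one of these is present. Thus $|\partial_i\psi|\le(4+Cs)m_j$.

Suppose that the answer came from line 2. Then $\sigma x_i=|x_i|>10m_j$, and Lemma 4.2(iii) gives $|\hat x_i|\le|x_i|/2$. So (4.7) holds.

Otherwise $|x_i|\le10m_j$, and there is a record $a=(x^a,j,i,\sigma)$ with $|x-x^a|\le m_j$. Since $\sigma x^a_i\ge0$, we have $\sigma x_i\ge-m_j$. By Lemma 4.2 and (4.5),
$$|\theta-\theta^a|\le2m_j+Cs\,m_{j+1}<m_{j+1}/80,\qquad |\theta_i|\le45m_j<w_j .$$
Hence $\partial_i\psi_a(\theta)=-4\sigma m_j$. Lemma 4.2(iii) now gives $\sigma\hat x_i\le-3m_j+Cs\,m_j\le-2m_j$, and (4.7) follows.

By (4.4), $\exp_x^{-1}(x^*)=\tau(\hat x-x)$ with $\tau\ge c$, since the geodesics of $g_0$ are straight and both points lie in $\{|x|\le0.8\}$. Also $\langle\nu_x,v\rangle=\sigma v_i/\|dx_i\|$ for every tangent vector $v$, and $\|dx_i\|\le1$. So (4.7) implies (c). $\square$

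## 5. CONSEQUENCES

**5.1. Optimality of the subgradient method.** Take equality for the scales in (3.1), and put $C_1=C_0^2$. Then Theorem 3.2 applies whenever
$$n\ge C_1kL\qquad\text{and}\qquad\varepsilon\le\Big(\frac{\kappa}{C_1\sqrt{kL}}\Big)^{L}. \tag{5.1}$$
For either problem, let $Q(n,\kappa,\varepsilon)$ be the least worst case number of calls of a deterministic algorithm which solves it for all $g\in\mathcal G(n,\kappa)$.

**Theorem 5.1.** *For both problems, $Q(n,\kappa,\varepsilon)\le C\varepsilon^{-2}$. Moreover, for $\eta\in(0,1)$:*

(i) *$Q\ge2^{cn}$ if $n\ge2C_1$ and $\varepsilon\le(\kappa/n)^n$;*

(ii) *$Q\ge\varepsilon^{-2+\eta}$ if $n\ge(\log(1/\varepsilon))^{4/\eta}$ and $\varepsilon\le\varepsilon_0(\eta,\kappa)$;*

(iii) *$Q\ge c(\eta,\kappa)\,\varepsilon^{-2}$ if $n\ge\varepsilon^{-\eta}$ and $\varepsilon\le\varepsilon_0(\eta,\kappa)$.*

*Proof.* The upper bound is the usual subgradient argument [19], which we recall. Let $x\in D$ not be a solution. In (F), by (H2), $\exp_x$ maps a ball of radius $c\varepsilon$ about $\exp_x^{-1}(x^*)$ into the unknown ball. Hence $\langle\nu,\exp_x^{-1}(x^*)\rangle\le-c\varepsilon$. In (S), star-convexity gives $\langle\nu,\exp_x^{-1}(x^*)\rangle\le f(x^*)-f(x)$ for gradients $\nu$, and hence for all Clarke subgradients. These have norm at most $1$.

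Starting from $o$, replace $x$ by the projection of $\exp_x(-\tau\nu)$ onto $D$. By (H1) and (H2), this decreases $\mathrm{dist}(x,x^*)^2$ by at least $2c\varepsilon\tau-C\tau^2$. If $\tau$ is a small multiple of $\varepsilon$, a solution is visited within $C\varepsilon^{-2}$ steps. In (S) we return the best point visited.

The lower bounds follow from (5.1) with the following choices.

(i) Take $k=2$ and $L=\lfloor n/(2C_1)\rfloor$.

(ii) Put $\Lambda=\log(1/\varepsilon)$, $k=\lceil\Lambda^{3/\eta}\rceil$ and $L=\lfloor\Lambda/\log(C_1\sqrt{k\Lambda}/\kappa)\rfloor$. Then $L\le\Lambda$, and (5.1) holds for small $\varepsilon$. As $\varepsilon\to0$, the ratio $L\log k/\Lambda$ tends to $2/(1+\eta/3)>2-\eta$.

(iii) Take $L=\lceil2/\eta\rceil$ and $k=\lfloor\kappa^2\varepsilon^{-2/L}/(C_1^2L)\rfloor$. $\square$

**5.2. Centerpoints.** Let $\Omega$ be the part of $D$ left by finitely many cuts, and assume that it has positive volume. A point $x$ is a *$\gamma$-centerpoint* if every cut $\{y:\langle\nu,\exp_x^{-1}(y)\rangle<0\}$ at $x$ retains at most the fraction $1-\gamma$ of the volume of $\Omega$. Such points exist for $\gamma=1/(n+1)$ by [16].

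**Corollary 5.2.** *Let $n\ge2C_1$, $0<\gamma<1$ and $T=\lceil C\gamma^{-1}n^2\log(n/\kappa)\rceil$. A deterministic procedure which finds $\gamma$-centerpoints for all $g\in\mathcal G(n,\kappa)$ makes at least $2^{cn}/T-1$ geometric calls on some input with at most $T$ cuts.*

*Proof.* Solve (F) with $\varepsilon=(\kappa/n)^n$ by calling the oracle at successive centerpoints. By (H1) and (H2), the volume of $D$ is at most $(C/\varepsilon)^n$ times that of the unknown ball. So the process ends within $T$ rounds, and Theorem 5.1(i) applies. $\square$

**5.3. Bounded derivatives of the curvature.** The metrics used for Theorem 5.1 have rapidly varying curvature, which the hypotheses of [8] permit. Forbidding this does not restore a polynomial bound.

**Theorem 5.3.** *Fix $\kappa\in(0,1/2]$ and an integer $r\ge1$. There is $A=A(r)$ such that the following holds for all sufficiently large $n$ and $\varepsilon=\exp(-n^A)$. Every deterministic algorithm for (F) or (S) needs at least $n^{(\log n)/2}$ calls on some instance whose metric $g\in\mathcal G(n,\kappa)$ has curvature tensor $R$ with $\|\nabla^lR\|\le\kappa$ for $1\le l\le r$.*

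*Proof.* Take $L=\lceil\log n\rceil$, $k=\lfloor n/(C_0L)\rfloor\ge\sqrt n$ and $m_j=n^{-B}m_{j+1}^{r+3}$, where $B=B(r)\ge2$ is chosen below. Then $\log(1/m_1)\le B(r+3)^L\log n$. So Assumption 3.1 holds for a suitable $A$ and large $n$, and Theorem 3.2 gives the stated number of calls.

It remains to bound the derivatives of $R$. The derivatives of $\psi_a$ of order at most $r+4$ are bounded by $C(r)\,m_jw_j^{-r-3}$, and at most $n$ terms are present at any point. By (4.2), the entries of $h^2\hat g-I$ and their derivatives up to order $r+2$ are therefore at most $n^{C(r)-B}$. They vanish for $h>2$.

A dilation is a hyperbolic isometry, and it moves any point with $h\le2$ to height $1$ while enlarging these bounds by at most $2^{r+2}$. At height $1$, the components of $\nabla^lR$ are polynomials, with at most $n^{C(r)}$ terms, in the entries of the inverse metric and in the derivatives of the metric up to order $l+2$. For $l\ge1$ they vanish for the hyperbolic metric. Hence $\|\nabla^lR\|\le n^{C(r)-B}$, which is at most $\kappa$ when $B$ and $n$ are large. $\square$

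## 6. CONCLUSIONS

In constant curvature, remembering past cuts reduces the cost of convex feasibility and of star-convex minimization from $\varepsilon^{-2}$ to $n^2\log(1/\varepsilon)$. For deterministic algorithms which access the geometry through oracles, an arbitrarily small variation of the curvature removes almost all of this gain, already in polylogarithmic dimension. Polynomially many cuts still suffice in principle, but the points at which to ask for them cannot be found efficiently.

Our metrics are built after the run of the algorithm. The argument therefore gives no bound for randomized algorithms, or for a fixed manifold whose structure is known in advance. It also leaves open the question of [8] for convex functions with true subgradients.

## REFERENCES

[1] Z. Allen-Zhu, A. Garg, Y. Li, R. Oliveira, A. Wigderson, *Operator scaling via geodesically convex optimization, invariant theory and polynomial identity testing*, Proc. STOC, 2018.

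[2] K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, Cambridge University Press, 1997.

[3] R. L. Bishop, B. O'Neill, *Manifolds of negative curvature*, Trans. Amer. Math. Soc., 145 (1969), pp. 1-49.

[4] M. Blanchard, *Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems*, Proc. FOCS, 2024.

[5] J. Cheeger, D. G. Ebin, *Comparison Theorems in Riemannian Geometry*, AMS Chelsea, 2008.

[6] C. Criscitiello, *Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space*, arXiv:2610.26815.

[7] C. Criscitiello, N. Boumal, *Curvature and complexity: Better lower bounds for geodesically convex optimization*, Proc. COLT, 2023.

[8] C. Criscitiello, D. Martínez-Rubio, N. Boumal, *Open problem: Polynomial linearly-convergent method for geodesically convex optimization?*, Proc. COLT, 2023, arXiv:2307.12743.

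[9] Y. Ding, Y. Yuan, *Exponential deterministic query complexity of Goldstein stationarity*, arXiv:2609.38082.

[10] P. Grohs, S. Hosseini, *Nonsmooth trust region algorithms for locally Lipschitz functions on Riemannian manifolds*, SAM Report 2014-20, ETH Zürich, 2014.

[11] M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[12] M. I. Jordan, G. Kornowski, T. Lin, O. Shamir, M. Zampetakis, *Deterministic nonsmooth nonconvex optimization*, Proc. COLT, 2023.

[13] G. Kornowski, *The exponential price of determinism in nonsmooth nonconvex optimization*, arXiv:2609.23837.

[14] J. C. H. Lee, P. Valiant, *Optimizing star-convex functions*, Proc. FOCS, 2016.

[15] A. S. Nemirovski, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] A. Rusciano, *A Riemannian corollary of Helly's theorem*, arXiv:1804.10738.

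[17] S. A. Vavasis, *Black-box complexity of local minimization*, SIAM J. Optim., 3 (1993), pp. 60-80.

[18] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin, *Geodesically convex optimization in hyperbolic space: Matching lower bounds*, arXiv:2610.12184.

[19] H. Zhang, S. Sra, *First-order methods for geodesically convex optimization*, Proc. COLT, 2016, pp. 1617-1638.

[20] *A polynomial linearly-convergent ellipsoid search algorithm for Riemannian optimization on locally symmetric manifolds*, arXiv:2612.25727.
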